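# ON THE LENGTH OF ERGODIC TRAJECTORIES OF THE FORWARD-BACKWARD ALGORITHM AND OF NONEXPANSIVE MAPPINGS IN FINITE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, in finite dimension, the forward-backward algorithm for a solvable null-point problem obeys a length estimate which needs neither an error bound nor a potential. If the stepsizes stay away from the ends of the usual range, the Riesz means of any order $\alpha>1$ of the iterates trace a curve whose length is at most a constant times the initial distance to the solution set. The constant depends only on the dimension, on $\alpha$ and on the stepsize margin. The same holds for every bounded orbit of a nonexpansive mapping in any finite-dimensional normed space, with the diameter of the orbit in place of the initial distance. The ordinary ergodic means ($\alpha=1$) can have infinite length in the plane, but they make only $O(\delta^{-1}\log\delta^{-1})$ jumps of size $\delta$, and this order is optimal. We apply the results to split feasibility problems.

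**Keywords.** Maximal monotone operator; Forward-backward algorithm; Nonlinear ergodic theorem; Finite length; Split null point problem.

**2020 Mathematics Subject Classification.** 47H05, 47H25, 47J25, 65K10.

## 1. INTRODUCTION AND PRELIMINARIES

In what follows, $H$ is a Euclidean space of dimension $n$, $B:H\to2^H$ is maximal monotone with resolvent $J^B_\gamma=(I+\gamma B)^{-1}$, and $A:H\to H$ is $\tau$-cocoercive, that is,
$$\langle Ax-Au,x-u\rangle\ge\tau\|Ax-Au\|^2\quad\text{for all }x,u\in H.$$
We consider the problem
$$\text{find }x^*\in H\text{ with }0\in(A+B)x^*,\tag{1.1}$$
whose solution set $\Omega$ is assumed nonempty, and the forward-backward algorithm
$$x_{k+1}=S_{\gamma_k}x_k,\qquad S_\gamma=J^B_\gamma\circ(I-\gamma A),\qquad \varepsilon\le\frac{\gamma_k}{2\tau}\le1-\varepsilon,\tag{1.2}$$
where $\varepsilon>0$. It is classical that $(x_k)$ converges to a solution and that $\sum\|x_k-x_{k+1}\|^2<\infty$. Moudafi [1] gives rates under linear and Hölder error bounds; see also [2]. Without such a hypothesis the convergence can be arbitrarily slow. One can still ask for a bound, valid for all $A$ and $B$, on the total distance travelled.

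Such bounds are known when there is a potential. The Łojasiewicz inequality gives finite length for tame objectives [3]. For convex objectives and $\gamma_k\le\tau$, the iterates are *self-contracted*: $\|x_i-x_l\|$ is nonincreasing in $i\le l$; see [4, 5]. Bounded self-contracted curves have finite length in Euclidean spaces [6, 7] and in finite-dimensional normed spaces [8]. Monotone operators, however, produce rotations, and their orbits are not self-contracted.

We show that a length bound holds for all operators after averaging. Put $t_k=\gamma_0+\dots+\gamma_{k-1}$ and $x(t)=x_k$ for $t_k\le t<t_{k+1}$. The *Riesz mean* of order $\alpha>0$ of a bounded curve $y$ is
$$z_\alpha(t)=\frac{\alpha}{t^\alpha}\int_0^t(t-s)^{\alpha-1}y(s)\,ds,\qquad t>0.\tag{1.3}$$
For $y=x$, the point $z_1(t_k)=t_k^{-1}\sum_{i<k}\gamma_ix_i$ is the usual ergodic iterate, and $z_2(t_k)$ requires one more running sum. We write $\operatorname{len}(z)$ for the length of a curve $z$. We write $\mathcal N_\delta(z)$ for the largest number of non-overlapping intervals $[s,t]$ with $\|z(t)-z(s)\|\ge\delta$.

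Theorem 2.2 states that
$$\operatorname{len}(z_\alpha)\le c(n,\alpha,\varepsilon)\operatorname{dist}(x_0,\Omega)\qquad\text{for every }\alpha>1,$$
and bounds $\mathcal N_\delta(z_1)$. Theorem 2.1 gives the same estimates for bounded orbits of nonexpansive mappings and semigroups in any finite-dimensional normed space.

In the Euclidean case, Theorem 2.1 strengthens the convergence in Baillon's ergodic theorem [9] to bounded variation, for means of order $\alpha>1$. For linear contractions of a Hilbert space, the ergodic means have bounded quadratic variation [10]. For nonlinear mappings without regularity assumptions, the quantitative convergence results known to us are rates of metastability [11, 12]. In infinite dimension, the means need not even converge strongly [13].

Replacing $(A,B,\gamma_k)$ by $(2\tau A,2\tau B,\gamma_k/2\tau)$ only rescales time. We therefore state the next three facts for $2\tau=1$ and stepsizes in $]0,1[$. Put $\rho(x)=\operatorname{dist}(0,(A+B)x)\in[0,\infty]$.

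**Fact 1** ([14, Proposition 26.1]). For all $x,u\in H$,
$$\|S_\gamma x-S_\gamma u\|^2\le\|x-u\|^2-(1-\gamma)\|(x-S_\gamma x)-(u-S_\gamma u)\|^2.$$

**Fact 2.** For all $x\in H$, $\ \rho(S_\gamma x)\le\gamma^{-1}\|x-S_\gamma x\|\le\rho(x)$.

Indeed, $I-\gamma A$ is nonexpansive, and $\gamma^{-1}[(I-\gamma A)x-(I-\gamma A)S_\gamma x]$ belongs to $(A+B)S_\gamma x$. The second inequality follows from $x=J^B_\gamma(x+\gamma b)$ for $b\in Bx$.

**Fact 3.** Let $\rho(u)<\infty$. Let $w,w'$ be obtained from $u$ by two finite sequences of forward-backward steps, whose stepsizes add up to $t$ and $t'$. Then
$$\|w-w'\|\le\rho(u)\sqrt{\psi(t,t')},\qquad\psi(t,t')=(t-t')^2+t+t'.$$

This is an inequality of Kobayashi's type [15, 16], and we recall the proof. If one sequence is empty, use Fact 2. Otherwise write $w=S_\gamma v$, $w'=S_{\gamma'}v'$ and $Z=1/\gamma+1/\gamma'-1$. The vector
$$(\tfrac1\gamma-1)(v-w')+(\tfrac1{\gamma'}-1)(w-v')+(I-A)v-(I-A)v'-Z(w-w')$$
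lies in $Bw-Bw'$. Since $B$ is monotone and $I-A$ is nonexpansive,
$$Z\|w-w'\|\le(\tfrac1\gamma-1)\|v-w'\|+(\tfrac1{\gamma'}-1)\|w-v'\|+\|v-v'\|.$$
The coefficients on the right add up to $Z$. The corresponding weighted mean of $\psi(t-\gamma,t')$, $\psi(t,t'-\gamma')$ and $\psi(t-\gamma,t'-\gamma')$ equals $\psi(t,t')+(\gamma+\gamma'-2\gamma\gamma'-2)/Z$, which is at most $\psi(t,t')$. Induction and the concavity of the square root finish the proof.

Section 2 proves the estimates and discusses their sharpness. Section 3 treats split problems.

## 2. THE MAIN LENGTH RESULTS

Let $X$ be a normed space of dimension $n$. By comparing volumes, a ball of radius $d$ in $X$ contains at most $(1+2d/\delta)^n$ points at mutual distances at least $\delta$. Set
$$K_n=(6\cdot49^n)^{5^n+1}\ \text{ in general},\qquad K_n=\big(6(1+72n)^n\big)^{4n}\ \text{ if }X\text{ is Euclidean}.$$
The letter $c$ denotes positive constants which depend only on their subscripts.

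We start with a combinatorial inequality. For a self-contracted sequence $(p_i)$, the choice $v(i,l)=p_{l+1}-p_i$, $D(i,l)=\|v(i,l)\|$ recovers the theorem of [8]. The idea of extracting many separated directions from an overly long curve appears in [17].

**Proposition 2.1.** *For $1\le i\le l\le N$, let $D(i,l)\in\,]0,R]$ and $v(i,l)\in X$ satisfy*
$$0\le D(i,l)-\|v(i,l)\|\le\tfrac12D(l,l)\tag{2.1}$$
*and, whenever $i\le j<l$,*
$$D(i,l)-D(j+1,l)\ge\max\{0,\ \|v(i,l)\|-\|v(i,l)-v(i,j)\|\}.\tag{2.2}$$
*Then*
$$\sum_{l=1}^ND(l,l)\le K_nR.\tag{$\star$}$$

*Proof.* By (2.2), $D(i,l)$ is nonincreasing in $i$. The two hypotheses then give
$$\|v(i,l)\|\ge\tfrac12D(i,l),\qquad\|v(i,l)-v(i,j)\|\ge\tfrac12D(j+1,l)\quad(i\le j<l).\tag{2.3}$$
For an interval of integers $I=[p,q]$, define
$$\Lambda(I)=\sum_{l\in I}D(l,l),\qquad d(I)=\max_{l\in I}D(p,l),$$
and, for $l>q$, put $\pi(I,l)=D(p,l)-D(q+1,l)\ge0$. The function $d$ is monotone under inclusion, and $D(l,l)\le d(I)$ for $l\in I$.

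For $M\ge1$, call a nonempty interval *$M$-long* if $\Lambda(I)\ge Md(I)$. Call it an *$M$-block* if, moreover, none of its proper final segments is $M$-long. Removing the first index shows that an $M$-block satisfies $\Lambda(I)\le2Md(I)$. Fix $\eta\in\,]0,1/12]$ and put $P=(1+4/\eta)^n$, $Q=6P$.

*Claim.* Let $I=[p,q]$ be a $QM$-block. Let $\mathcal L$ be a set of indices larger than $q$ with $\sum_{l\in\mathcal L}\pi(I,l)\le\eta d(I)$. Then there exist $l^*\in I$ and an $M$-block $I'\subset I$, lying to the left of $l^*$, such that
$$d(I')\le\eta d(I),\qquad D(i,l^*)\ge\tfrac13d(I)\ \ (i\in I'),\qquad\sum_{l\in\mathcal L\cup\{l^*\}}\pi(I',l)\le\eta d(I').$$

To prove this, write $d=d(I)$, and let $k$ be the first index with $\Lambda([p,k])\ge QMd/2$. Then
$$\Lambda([k+1,q])>(QM/2-1)d\ge QMd/3.$$
Since $[k+1,q]$ is not $QM$-long, it contains an index $l^*$ with $D(k+1,l^*)>d/3$.

Scan $[p,k]$ from right to left, making a cut each time the current piece becomes $M$-long. This partitions $[p,k]$ into $M$-blocks and a remainder on which $\Lambda\le Md$. Hence the blocks satisfy
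$$\sum d(I')\ge\frac{(Q/2-1)Md}{2M}=\frac{3P-1}{2}\,d.$$
In each block $[p',q']$ with $d([p',q'])>\eta d$, select an index $l$ with $D(p',l)>\eta d$. By (2.3), the selected vectors $v(p,l)$ are $\eta d/2$-separated. Their norms are at most $d$, so there are at most $P$ such blocks. The other blocks therefore satisfy
$$\sum d(I')\ge(P-1)d/2\ge2d/\eta.$$
By telescoping, the quantities $\sum_{l\in\mathcal L\cup\{l^*\}}\pi(I',l)$ add up to at most $\eta d+d\le2d$ over these blocks. One of them thus has all the required properties, which proves the claim.

Suppose now that $\Lambda([1,N])>Q^mR$ for some integer $m$. Then some final segment $I_0$ of $[1,N]$ is a $Q^m$-block. Apply the claim $m$ times, starting with $\mathcal L=\emptyset$. We obtain intervals $I_0\supset\dots\supset I_m$ and, for $0\le s<m$, an index $l_s\in I_s$ to the right of $I_{s+1}$.

Take $i\in I_m$ and put $v_s=v(i,l_s)$. By (2.3), $d(I_s)/6\le\|v_s\|\le d(I_s)$. For $s<r<m$, inequality (2.2) with $j=l_r$ gives
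$$\|v_s\|-\|v_s-v_r\|\le\pi(I_r,l_s)\le\eta d(I_r).$$
Consequently,
$$\|v_r\|\le6\eta\|v_s\|,\qquad\|v_s-v_r\|\ge\|v_s\|-6\eta\|v_r\|.\tag{2.4}$$

Let $e_s=v_s/\|v_s\|$. For a general norm, take $\eta=1/12$. Since
$$\|v_s-v_r\|\le\|v_s\|-\|v_r\|+\|v_r\|\,\|e_s-e_r\|,$$
(2.4) yields $\|e_s-e_r\|\ge1/2$. Thus $m\le5^n$.

For a Euclidean norm, take $\eta=1/(18n)$. Squaring (2.4) gives $g_{sr}:=\langle e_s,e_r\rangle\le9\eta=1/(2n)$ for $s\ne r$. We use a standard argument for spherical codes. The Gram matrix is positive semidefinite, with trace $m$ and rank at most $n$. Hence $\sum g_{sr}\ge0$ and $\sum g_{sr}^2\ge m^2/n$, so that
$$\frac{m^2}{2n}\le\sum_{s,r}(g_{sr}+1)\Big(g_{sr}-\frac1{2n}\Big)<2m.$$
Thus $m<4n$. In both cases $(\star)$ follows. $\square$

Call a piecewise continuous curve $x:[0,\infty[\,\to X$ *admissible* if its range has diameter at most $R$ and there is a nonincreasing sequence $(r_b)_{b\ge1}$ of nonnegative numbers such that
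$$\|x(a+s)-x(b+s)\|\le\|x(a)-x(b)\|+\sqrt{1+s}\;r_b\tag{2.5}$$
for all integers $1\le a\le b$ and all real $s\ge0$. For integers $1\le a\le h$, define
$$F(a,h)=\min\{\|x(a)-x(b)\|:\ b\in\mathbb N,\ h\le b\le h+a\}.$$
This number measures how closely the curve returns to $x(a)$ during a later window of length $a$. Applying (2.5) with $s=a'-a$ gives
$$F(a',h)\le F(a,h)+\sqrt{a'}\,r_h\qquad(a\le a'\le h).\tag{2.6}$$
Thus, when $r=0$, the curve approaches a growing piece of its own future monotonically, even if it rotates. This property will replace self-contractedness.

**Proposition 2.2.** *Let $x$ be admissible, let $m,J\in\mathbb N$, and let $h_j\in[2^j,2^{j+m}]$ be integers. Then*
$$\sum_{j=0}^JF(2^j,h_j)\le2(m+1)K_nR+8\sum_{j=0}^J2^{j/2}r_{h_j}.$$

*Proof.* Discard the indices with $F(2^j,h_j)\le8\cdot2^{j/2}r_{h_j}$, and split the others into classes modulo $m+1$. It suffices to bound the sum over one class by $2K_nR$. Relabel its pairs $(2^j,h_j)$ as $(a_l,h_l)$, $1\le l\le N$, in increasing order. Then $a_{l+1}\ge a_l+h_l\ge2a_l$.

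For $i\le l$, let $b_{il}$ realize the minimum in $F(a_i,h_l)$, and set
$$v(i,l)=x(b_{il})-x(a_i),\qquad D(i,l)=F(a_i,h_l)+r_{h_l}\sum_{i<k\le l}\sqrt{a_k}.$$
The last term is at most $4\sqrt{a_l}\,r_{h_l}<\frac12D(l,l)$. Hence (2.1) holds and $D\le2R$. By (2.6), $D(i,l)$ is nonincreasing in $i$, and so it is positive.

Let $i\le j<l$ and $b=b_{ij}$. Then $a_i\le b\le a_{j+1}$ and $b_{il}\in[h_l,h_l+b]$. Therefore
$$F(b,h_l)\le\|x(b_{il})-x(b)\|=\|v(i,l)-v(i,j)\|.$$
By (2.6),
$$F(a_{j+1},h_l)\le\|v(i,l)-v(i,j)\|+\sqrt{a_{j+1}}\,r_{h_l}.$$
This gives (2.2), and $(\star)$ applies. $\square$

Now let $\varphi$ be a $1$-Lipschitz map from $X$ into a Banach space, and put
$$y=\varphi\circ x,\qquad E=\sum_{j\ge0}2^{j/2}r_{2^j},\qquad\Gamma=K_nR+E.$$
For $0\le i<j$, let $\Delta(i,j)$ be the diameter of the set of averages of $y$ over the intervals $[k,k+2^i]\subset[0,2^j]$, $k\in\mathbb N$. For $i<0$, put $\Delta(i,j)=R$. Any two averages of $y$ are at distance at most $R$.

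**Proposition 2.3.** *If $x$ is admissible, then for every integer $m\ge1$,*
$$\sum_{j\ge1}\Delta(j-m,j)\le129\,m\,\Gamma.$$

*Proof.* We may assume $E<\infty$. Fix $3\le i<j$, and put
$$\ell=2^i,\qquad a=2^{i-3},\qquad\omega=\max_{a\le h\le2^j}F(a,h).$$
Let $\mu(k)$ be the average of $y$ over $[k,k+\ell]$.

For each integer $k\in[0,2^j-\ell]$ there is an integer $b\in[a,2^j-\ell]$ with $|b-k|\le a$ and $\|x(a)-x(b)\|\le\omega$. Indeed, take $b=a$ if $k\le2a$, and a minimizer in $F(a,k-a)$ otherwise. By (2.5),
$$\|\mu(b)-\mu(a)\|\le\omega+3\sqrt a\,r_a.$$
Also,
$$\mu(b)-\mu(k)=\frac1\ell\int_k^b\big(y(s+\ell)-y(s)\big)\,ds.$$
Using the binary expansion of $|b-k|$, split the range of integration into intervals with integer endpoints and distinct lengths $2^{i-p}$, $3\le p\le i$. Each contributes at most $2^{-p}\Delta(i-p,j)$. We obtain
$$\Delta(i,j)\le2\omega+6\sqrt a\,r_a+2\sum_{p=3}^i2^{-p}\Delta(i-p,j).\tag{2.7}$$

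Fix $J$ and let $V_m=\sum_{i=0}^J\Delta(i,i+m)\le(J+1)R$. Sum (2.7) with $j=i+m$, and use Proposition 2.2 with $m+3$ in place of $m$. This gives
$$V_m\le3R+4(m+4)K_nR+22E+2\sum_{p\ge3}2^{-p}V_{m+p}.$$
The first three terms add up to at most $4(m+7)\Gamma$. Moreover,
$$2\sum_{p\ge3}2^{-p}(m+p+7)=\tfrac12(m+7)+2\le\tfrac34(m+7).$$
The finite number $W=\sup_{m\ge1}V_m/(m+7)$ therefore satisfies $W\le4\Gamma+\frac34W$. Hence $V_m\le16(m+7)\Gamma\le128m\Gamma$. Let $J\to\infty$ and add the $m-1$ terms with $j<m$. $\square$

**Proposition 2.4.** *Let $x$ be admissible. On $[1,\infty[$, the Riesz means of $y=\varphi\circ x$ satisfy*
$$\operatorname{len}(z_\alpha)\le c_\alpha\Gamma\quad(\alpha>1),\qquad\mathcal N_\delta(z_1)\le c\,\frac\Gamma\delta\log\frac{2R}\delta\quad(0<\delta\le R).$$

*Proof.* Let $j\ge1$, $2^{j-1}\le t<2^j$ and $\bar y=z_1(2^j)$. For $m\ge1$, the point $\bar y$ is a convex combination of the averages of $y$ over the dyadic subintervals of $[0,2^j]$ of length $2^{j-m}$. Each of these averages is thus within $\Delta(j-m,j)$ of $\bar y$.

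Up to a null set, an interval $I\subset[0,t]$ is a disjoint union of dyadic intervals, at most two of each length. Hence
$$\Big\|\int_I(y-\bar y)\Big\|\le2\sum_{m\ge1,\ 2^{j-m}\le|I|}2^{j-m}\Delta(j-m,j).\tag{2.8}$$
For $\beta>0$, the weight $w(s)=\beta t^{-\beta}(t-s)^{\beta-1}$ is monotone on $[0,t[$. Its level set $\{w>\lambda\}$ is an interval, and it can have length at least $\ell>0$ only if $\lambda\ell\le\beta(\ell/t)^{\min(\beta,1)}$. Integrating (2.8) over these level sets gives
$$\|z_\beta(t)-\bar y\|\le2\beta\sum_{m\ge1}2^{(1-m)\min(\beta,1)}\Delta(j-m,j).\tag{2.9}$$
For $\alpha>1$, differentiation of (1.3) yields
$$z_\alpha'(t)=\frac\alpha t\big(z_{\alpha-1}(t)-z_\alpha(t)\big).\tag{2.10}$$
Put $\theta=\min(\alpha-1,1)$. By (2.9), (2.10) and Proposition 2.3,
$$\int_1^\infty\|z_\alpha'\|\le4\alpha^2\sum_{m\ge1}2^{(1-m)\theta}\sum_{j\ge1}\Delta(j-m,j)\le c_\alpha\Gamma.$$

For the second estimate, let $m=\lceil\log_2(8R/\delta)\rceil$. Divide each $[2^{j-1},2^j]$ into $2^{m-1}$ equal parts. For $t<t'$ we have
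$$z_1(t')-z_1(t)=\frac{t'-t}{t'}\Big(\frac1{t'-t}\int_t^{t'}y-z_1(t)\Big).$$
For consecutive grid points of $[2^{j-1},2^j]$, this has norm at most $2^{1-m}\Delta(j-m,j)$. The variation of $z_1$ along the whole grid is therefore at most $129m\Gamma$. The same identity shows that rounding a time down to the grid changes $z_1$ by at most $2^{1-m}R\le\delta/4$. Each $\delta$-jump thus gives a jump of at least $\delta/2$ on the grid, and $\mathcal N_\delta(z_1)\le258m\Gamma/\delta$. $\square$

We can now prove the two main results.

**Theorem 2.1.** *Let $X$ be a normed space of dimension $n$. Let $x(t)=S^{\lfloor t\rfloor}x_0$, where $S$ is a nonexpansive self-map of a subset of $X$, or let $x$ be a continuous trajectory of a nonexpansive semigroup on a subset of $X$. Suppose that the range of $x$ has diameter at most $R<\infty$. Then, for every $1$-Lipschitz map $\varphi$ from $X$ into a Banach space, the Riesz means of $\varphi\circ x$ satisfy on $]0,\infty[$*
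$$\operatorname{len}(z_\alpha)\le c_\alpha K_nR\quad(\alpha>1),\qquad\mathcal N_\delta(z_1)\le cK_n\frac R\delta\log\frac{2R}\delta\quad(0<\delta\le R).$$

*Proof.* The curve is admissible with $r=0$, so Proposition 2.4 applies. In the discrete case the means are constant on $]0,1]$. In the continuous case, apply the proposition to $x(\sigma\,\cdot)$ and let $\sigma\downarrow0$. $\square$

**Remark 2.1.** Group the increments of $z_1$ by dyadic size. The second estimate then gives
$$\sum_i\|z_1(s_{i+1})-z_1(s_i)\|^q\le c_qK_nR^q$$
for every $q>1$ and every increasing sequence $(s_i)$. One may also let $\varphi(x)$ be the Dirac mass at $x$, viewed in the dual of the space of Lipschitz functions vanishing at $0$. For $\alpha>1$, the weighted empirical measures of the orbit then form a curve of length at most $c_\alpha K_nR$ for the Kantorovich distance.

**Theorem 2.2.** *Let $\dim H=n$ and $\Omega\neq\emptyset$. Let $(x_k)$ be generated by (1.2), let $z_\alpha$ be its Riesz means, and put $R=2\operatorname{dist}(x_0,\Omega)$. Then:*

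(i) $\operatorname{len}(z_\alpha)\le c_{\alpha,\varepsilon}K_nR$ *for every $\alpha>1$;*

(ii) $\mathcal N_\delta(z_1)\le c_\varepsilon K_n\frac R\delta\log\frac{2R}\delta$ *for $0<\delta\le R$;*

(iii) $\sum_k(k+1)^{-1/2}\|x_k-x_{k+1}\|\le c_\varepsilon K_nR$;

(iv) *if $A=\nabla g$ and $B=\partial f$, with $f,g$ proper, convex and lower semicontinuous, then* $\sum_k\|x_k-x_{k+1}\|\le c_\varepsilon K_nR$.

*Proof.* We normalize $2\tau=1$. By Fact 1, the orbit has diameter at most $R$.

For $b\in\mathbb N$, let $k(b)$ be the index with $t_{k(b)}\le b<t_{k(b)+1}$. Since $\gamma_k<1$, we have $k(b+1)\ge k(b)+1$. Put $s_k=\|x_k-x_{k+1}\|$ and $\rho_b=\rho(x(b))$. By Fact 2, the sequence $(\rho_b)_{b\ge1}$ is finite and nonincreasing, and
$$s_k\ge\gamma_k\rho_b\ \text{ if }k<k(b),\qquad s_k\le\gamma_k\rho_b\ \text{ if }k\ge k(b).\tag{2.11}$$

*Step 1: admissibility.* Let $1\le a\le b$ and $p=k(a)$. Define $u_0=x(b)$ and $u_{i+1}=S_{\gamma_{p+i}}u_i$. If $t_{p+i}\le a+s<t_{p+i+1}$, then
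$$\|x(a+s)-u_i\|\le\|x(a)-x(b)\|.$$
Both $u_i$ and $x(b+s)$ are reached from $x(b)$ by steps whose sizes add up to a number in $]s-1,s+1[$. By Fact 3, $\|u_i-x(b+s)\|\le\rho_b\sqrt{6+2s}$. Thus (2.5) holds with $r_b=3\rho_b$.

*Step 2: the bound on $E$.* Put $e_j=2^{j/2}\rho_{2^j}$. Fact 1 gives $\varepsilon\sum s_k^2\le R^2$, and so (2.11) yields
$$e_j\le\varepsilon^{-3/2}R.\tag{2.12}$$
Let $b\ge2a$ and keep the sequence $(u_i)$ of Step 1. For $i<a$ we have $s_{p+i}\ge\gamma_{p+i}\rho_{2a}$ and $\|u_i-u_{i+1}\|\le\gamma_{p+i}\rho_b$. Summing Fact 1 for the pairs $(x_{p+i},u_i)$, $i<a$, we get
$$\varepsilon^3a(\rho_{2a}-\rho_b)^2\le\|x(a)-x(b)\|^2.$$
Take $a=2^j$ and $m\ge1$, and let $b$ realize $F(2^j,2^{j+m})$. Then
$$2^{-1/2}e_{j+1}\le2^{-m/2}e_{j+m}+\varepsilon^{-3/2}F(2^j,2^{j+m}).$$
By Proposition 2.2,
$$\sum_{j=1}^{J+1}e_j\le\sqrt2\,\varepsilon^{-3/2}\Big(2(m+1)K_nR+25\cdot2^{-m/2}\sum_{j=m}^{J+m}e_j\Big).$$
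Choose $m=m(\varepsilon)$ such that $25\sqrt2\,\varepsilon^{-3/2}2^{-m/2}\le1/2$. By (2.12), the last sum is at most $\sum_{j=1}^{J+1}e_j+m\varepsilon^{-3/2}R$. Absorbing the common part and letting $J\to\infty$, we obtain
$$E=3\sum_je_j\le c_\varepsilon K_nR.\tag{2.13}$$

*Step 3: proof of* (i)–(iii). On $[1,\infty[$, assertions (i) and (ii) follow from (2.13) and Proposition 2.4. The means are constant on $]0,\varepsilon]$. On $[\varepsilon,1]$ their speed is at most $\alpha R/\varepsilon$ by (2.10), which also holds almost everywhere for $\alpha=1$ with $z_0=x$. This proves (i) and (ii).

At most $1+1/\varepsilon$ indices satisfy $t_k<1$. By (2.11),
$$\sum_{2^j\le t_k<2^{j+1}}s_k\le2^{j+1}\rho_{2^j}.\tag{2.14}$$
Since $k\ge t_k$, assertion (iii) follows from (2.13).

*Step 4: proof of* (iv). Let $\Phi=f+g$. After normalization, $\nabla g$ is $2$-Lipschitz. Convexity and the descent lemma give, for $u\in\operatorname{dom}f$,
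$$2\gamma_k\big(\Phi(x_{k+1})-\Phi(u)\big)\le\|x_k-u\|^2-\|x_{k+1}-u\|^2+(2\gamma_k-1)s_k^2.\tag{2.15}$$
Taking $u=x_k$ shows that $\Phi(x_k)-\Phi(x_{k+1})\ge\varepsilon s_k^2$ for $k\ge1$.

Let $b\in[3a,4a]$ realize $F(a,3a)$, and put $p=k(a)$, $q=k(b)$. Summing (2.15) with $u=x_q$ gives
$$2\varepsilon^2\sum_{k=p}^{q-1}(k-p)s_k^2\le F(a,3a)^2+\sum_{k=p}^{q-1}s_k^2.$$
On the right, the terms with $k-p\ge\varepsilon^{-2}$ are absorbed by half of the left side. The other terms add up to at most $2\varepsilon^{-2}\rho_a^2$. Moreover, $q-p\ge2a$ and $s_k\ge\varepsilon\rho_{4a}$ for $k<q$. Hence
$$\varepsilon^2a\rho_{4a}\le F(a,3a)+2\varepsilon^{-1}\rho_a.$$
Sum this over $a=2^j$. Proposition 2.2 and (2.13) give $\sum_j2^j\rho_{2^j}\le c_\varepsilon K_nR$, and (2.14) concludes the proof. $\square$

Assertion (iv) extends the finite length result of [4] to stepsizes between $\tau$ and $2\tau(1-\varepsilon)$. We next show that the restrictions in (i) and (ii) are needed.

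**Proposition 2.5.** *Take $\tau=1$ and $\gamma_k=1$.*

(a) *For every small $\delta>0$, there is a linear problem in $\mathbb R^2$ with $\operatorname{dist}(x_0,\Omega)=1$ and $\mathcal N_\delta(z_1)\ge c\,\delta^{-1}\log\delta^{-1}$.*

(b) *There is a solvable problem in $\mathbb R^2$ for which both $z_1$ and $(x_k)$ have infinite length.*

(c) *For each $\alpha>1$, the constant in Theorem 2.2(i) must grow at least like $\sqrt n$. In $\ell^2$, the curve $z_\alpha$ can have infinite length.*

*Proof.* In (a) and (b) we identify $\mathbb R^2$ with $\mathbb C$ and take $A=0$, $x_0=1$.

Let $G$ be continuous and monotone, and suppose that it vanishes on a closed disc centred at $0$. Suppose that the iterates for $B=G$ converge to a point $p$ of this disc. Denote by $x_k^\theta$ and $z_1^\theta$ the iterates and means for $B=G+\mathrm i\theta I$. On the disc, the resolvent of this operator is multiplication by $(1+\mathrm i\theta)^{-1}$. Therefore
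$$|x^\theta_{N+k}-(1+\mathrm i\theta)^{-k}p|\le|x_N^\theta-p|.$$
Letting $\theta\downarrow0$ and then $N\to\infty$ shows that $x^\theta(s/\theta)\to pe^{-\mathrm is}$ for $s>0$. By bounded convergence,
$$z_1^\theta(s/\theta)\to p\,\zeta(s),\qquad\zeta(s)=\frac{1-e^{-\mathrm is}}{\mathrm is}.\tag{2.16}$$
For $l\ge1$, the function $\operatorname{Re}\zeta(s)=\sin s/s$ changes by more than $1/(5l)$ on $[\pi l,\pi l+\pi/2]$. Thus $\zeta$ has infinite length, and $\mathcal N_{2\delta}(\zeta)\ge\sum_l\lfloor1/(10l\delta)\rfloor$. Taking $G=0$ and $p=1$ proves (a).

For (b), let $\sigma>0$. Define $G_\sigma x=0$ for $|x|\le\sigma$, and
$$G_\sigma x=\big(u(r)+\mathrm i(r-\sigma)\big)\frac xr,\qquad u(r)=\sigma\sqrt{\log(r/\sigma)},\qquad r=|x|>\sigma.$$
In the polar frame, the symmetric part of the Jacobian has diagonal entries $u'$ and $u/r$, and off-diagonal entry $\sigma/(2r)$. It is positive definite because $uu'/r=\sigma^2/(2r^2)$. Being continuous, $G_\sigma$ is therefore monotone. Also, $|G_\sigma x|\le2|x|$, and $G_\sigma\to\mathrm iI$ locally uniformly as $\sigma\downarrow0$.

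We construct $B_j=\sum_{l\le j}\theta_lG_{\sigma_l}$ inductively, with $B_0=0$, $\theta_l>0$ and $1=\sigma_0>\sigma_1>\cdots$. For $j\ge1$, the zero set of $B_j$ is the disc of radius $\sigma_j$. The iterates converge to a zero. They never enter this disc, since $B_jx_{k+1}=0$ implies $x_k=x_{k+1}$. Their limit therefore has modulus $\sigma_j$, and this is also true for $j=0$.

By (2.16), for all sufficiently small $\theta_{j+1}$, the curve $z_1$ for $B_j+\mathrm i\theta_{j+1}I$ has length greater than $j+1$ on some bounded interval. This property involves finitely many iterates. It thus persists for all continuous monotone operators which vanish at $0$ and are uniformly close enough on the unit disc. In particular, it holds for $B_{j+1}$ if $\sigma_{j+1}$ is small.

Choose the $\theta_l$ summable and so small that each of these inequalities survives all later additions. Then $B=\sum_l\theta_lG_{\sigma_l}$ is continuous and monotone, $B0=0$, and $\operatorname{len}(z_1)=\infty$. Since $z_1(t)=\int_0^1x(ts)\,ds$, the sequence $(x_k)$ has infinite length too.

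For (c), take $B=0$ and $A=\operatorname{diag}(\lambda_l)$ with $0<\lambda_l<1$. The $l$-th coordinate of $z_\alpha(t)$ has the form $x_{0,l}\,\chi(\lambda_l,t)$. Here $\chi\to1$ as $\lambda\to0$ for fixed $t$, and $\chi\to0$ as $t\to\infty$ for fixed $\lambda$. Starting with $s_0=1$, choose successively $\lambda_l$ and $s_l>s_{l-1}$ such that
$$\chi(\lambda_l,s_{l-1})\ge\tfrac34,\qquad\chi(\lambda_l,s_l)\le\tfrac14.$$
Then $\operatorname{len}(z_\alpha)\ge\frac12\sum_l|x_{0,l}|$. Take equal coordinates in $\mathbb R^n$, or $x_0\in\ell^2\setminus\ell^1$. $\square$

**Remark 2.2.** The optimal dependence on the dimension is left open. In the Euclidean case it lies between $c\sqrt n$ and $e^{O(n^2\log n)}$.

## 3. FEASIBILITY NULL-POINT PROBLEMS

Let $H_1$ be a Euclidean space of dimension $n$, let $H_2$ be any real Hilbert space, and let $T:H_1\to H_2$ be linear and nonzero. Given maximal monotone operators $B$ on $H_1$ and $C$ on $H_2$, we look for $x^*$ such that
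$$0\in Bx^*\quad\text{and}\quad0\in C(Tx^*).\tag{3.1}$$
For $\lambda>0$, the operator $A=T^*(I-J_\lambda^C)T$ is $\|T\|^{-2}$-cocoercive. When (3.1) is solvable, its solutions are the zeros of $A+B$; see [1, Section 3]. If $C$ is the subdifferential of a convex function, then $A$ is the gradient of a convex function, since $I-J^C_\lambda$ is $\lambda$ times the gradient of a Moreau envelope. Theorem 2.2 therefore gives the following result.

**Corollary 3.1.** *Suppose that the solution set $\Omega$ of (3.1) is nonempty and that $\varepsilon\le\gamma_k\|T\|^2/2\le1-\varepsilon$. Then the Riesz means of order $\alpha>1$ of the sequence*
$$x_{k+1}=J^B_{\gamma_k}\big(x_k-\gamma_kT^*(I-J^C_\lambda)Tx_k\big)$$
*have length at most $c_{\alpha,\varepsilon}K_n\operatorname{dist}(x_0,\Omega)$. If $B$ and $C$ are subdifferentials, then*
$$\sum_k\|x_k-x_{k+1}\|\le c_\varepsilon K_n\operatorname{dist}(x_0,\Omega).$$

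The constants do not depend on $B$, $C$, $T$ or $\lambda$. When $B$ and $C$ are normal cones, the last estimate concerns Byrne's CQ algorithm [18], and it requires no regularity of the two closed convex sets.

**Remark 3.1.** Consider finally the inclusion $0\in(B+C)x$, for arbitrary maximal monotone operators $B,C$ on $H_1$. In [1] it is proposed to replace $C$ by its Yosida approximation $C_\lambda$, which is $\lambda$-cocoercive. Whenever $B+C_\lambda$ has a zero, Theorem 2.2 applies with $\tau=\lambda$, and $\lambda$ enters the estimates only through $R$.

One can also work without smoothing. If $B+C$ has a zero, then for $0<\theta\le1$ the nonexpansive mapping
$$S=(1-\theta)I+\theta(2J^B_\lambda-I)(2J^C_\lambda-I)$$
has a fixed point. Apply Theorem 2.1 with $\varphi=J^C_\lambda$. For $\alpha>1$, the Riesz means of the sequence $(J^C_\lambda S^kx_0)$ have length at most $2c_\alpha K_n\operatorname{dist}(x_0,\operatorname{Fix}S)$. This covers the Douglas–Rachford method ($\theta=1/2$) and the Peaceman–Rachford method ($\theta=1$), although the iterates of the latter need not converge.
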